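# Strong Representations for LAD Estimators under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\hat\beta_n$ be a least absolute deviation (LAD) estimate in the model $y_i=z_i'\beta+e_i$, with a non-random design of fixed dimension $p$ and largest leverage $d_n^2$. The errors have a common distribution with median zero, whose density is positive and Hölder continuous of order $1/2$ at zero. Instead of independence we assume only that any $k\ge2$ of them are independent. We show that the normalized Bahadur remainder is $O_P(d_n^{1/2})$, for all such errors and all designs with $d_n\to0$, if and only if $k\ge 2p+2$. In that range, for designs of polynomial growth with $d_n(\log n)^{1/2}\to0$, it is almost surely $O(d_n^{1/2}(\log n)^\gamma)$ for every $\gamma>3/(4\lfloor k/2\rfloor)$, and this restriction on $\gamma$ is sharp. For $k<2p$ the exponent $1/2$ is lost. For pairwise independent errors and $p\ge2$ the exact worst case order in probability is $d_n^{1/(p+1)}$.

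## 1. Introduction

Let
$$y_i=z_i'\beta+e_i,\qquad i=1,\dots,n, \tag{1}$$
where $z_1,z_2,\dots$ are known vectors in $\mathbb R^p$ and each $e_i$ has distribution function $F$, with median zero and density $f$ near zero. A LAD estimate $\hat\beta_n$ is any minimizer of $\sum_{i\le n}|y_i-z_i'b|$ over $b$. Put $S_n=\sum_{i\le n}z_iz_i'$, $d_n^2=\max_{i\le n}z_i'S_n^{-1}z_i$ and
$$R_n=2f(0)S_n^{1/2}(\hat\beta_n-\beta)-S_n^{-1/2}\sum_{i\le n}z_i\operatorname{sign}e_i . \tag{2}$$
For the sample median this remainder was studied by Bahadur (1966) and Kiefer (1967). For independent errors, under condition (4) below, Babu (1989, Theorem 1) proved that $d_n(\log n)^{1/2}\to0$ implies
$$R_n=O\big(d_n^{1/2}(\log n)^{3/4}\big)\quad\text{with probability 1}. \tag{3}$$
He and Shao (1996) obtained sharp iterated logarithm rates under conditions on the design, and Arcones (1996) gave the exact representation for i.i.d. regressors. These results also assume independence. The extensions to mixing errors (Babu 1989) and to stationary causal processes (Wu 2007) require the dependence between the past and the distant future to decay.

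In this paper we assume only that the errors are *$k$-wise independent*: any $k$ of them are independent. All the errors may then be functions of one another, and no decay of dependence is assumed. We find that the amount of independence needed is governed by the number of regressors. For designs of polynomial growth, (3) holds with a smaller power of $\log n$ when $k\ge2p+2$, and it can fail by a power of $n$ when $k<2p$. The rate $d_n^{1/2}$ in probability is guaranteed exactly when $k\ge 2p+2$.

The closest earlier result known to us concerns random walks. Narayanan (2018) showed that the expected maximum of a pairwise independent walk can have order $n^{1/2}\log n$, while four-wise independence gives $n^{1/2}$. This is the counterpart of our threshold for $p=1$. Our upper bounds use chaining with moments, as in Kolmogorov's continuity criterion. Chaining under limited independence also appears in Narayanan (2018) and Suzuki (2026). Our lower bounds use the correction lemma of O'Donnell and Zhao (2018), the link between limited independence and moment problems (Benjamini et al. 2012), and a Fourier argument of the kind used for half-spaces in discrepancy theory (Beck and Chen 1987).

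## 2. Main Results

We assume throughout that $S_n$ is nonsingular for large $n$, that $F$ has a derivative $f$ near zero, and that
$$F(0)=\tfrac12,\qquad f(0)>0,\qquad |f(y)-f(0)|\le c|y|^{1/2}\quad\text{near }0. \tag{4}$$
These are the conditions of Babu (1989). All statements hold for every choice of the minimizer. Let $L_n=\log(16+\det S_n)$. For an even integer $r\ge2$ and small $s>0$ define
$$\omega_r(s)=\begin{cases}s^{1/2},&r>2p,\\ s^{1/2}\log(1/s),&r=2p,\\ s^{r/(r+2p)},&r<2p.\end{cases}$$

**Theorem 1.** *Let the errors be $k$-wise independent, $k\ge2$, and put $r=2\lfloor k/2\rfloor$.*

*(a) If $d_n\to0$, then $R_n=O_P(\omega_r(d_n))$.*

*(b) If $k\ge4$, $\alpha>1/r$ and $d_nL_n^\alpha\to0$, then with probability 1,*
$$R_n=O\big(L_n^{\alpha}\,\omega_r(d_nL_n^\alpha)\big).$$

*(c) If the errors are independent and $d_n^2\log L_n\to0$, then $R_n=O(d_n^{1/2}(\log L_n)^{3/4})$ with probability 1.*

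We include (c) only to show that the same argument contains (3). Indeed, $d_n\to0$ gives $\det S_{n-1}\ge(1-d_n^2)\det S_n\ge\frac12\det S_n$ for large $n$, so that $\log L_n=O(\log n)$.

Say that the design has *polynomial growth* if $L_n=O(\log n)$. Part (b) with $\alpha<1/2$ gives the following.

**Corollary.** *Let $k\ge2p+2$, let the design have polynomial growth, and let $d_n(\log n)^{1/2}\to0$. Then for every $\gamma>3/(2r)$,*
$$R_n=O\big(d_n^{1/2}(\log n)^\gamma\big)\quad\text{with probability 1}.$$
*In particular (3) holds, since $3/(2r)\le3/8$.*

The next two theorems show that neither the bound on $k$ nor the bound on $\gamma$ can be relaxed. Call a design *regular* if the $z_i$ are bounded and all eigenvalues of $S_n$ have exact order $n$. Such a design has polynomial growth and $d_n\asymp n^{-1/2}$.

**Theorem 2.** *Let $F$ satisfy (4) and let $r$ be even, $2\le r\le2p$. Put*
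$$\varepsilon_n=\begin{cases}d_n^{1/2}(\log n)^{1/(2p)},&r=2p,\\ d_n^{1/(p+1)},&2=r<2p,\\ d_n^{\kappa},&4\le r<2p,\end{cases}$$
*where $\kappa$ is any fixed number exceeding $\frac12+\frac1{2p}-\frac1r$. There are a regular design, $(r+1)$-wise independent errors with distribution $F$, and $c>0$, such that $P(\|R_n\|\ge c\varepsilon_n)\ge c$ for infinitely many $n$. Moreover, with probability 1, $\|R_n\|\ge c\varepsilon_n$ infinitely often.*

**Theorem 3.** *Let $F$ satisfy (4), let $p\ge1$, and let $r\ge4$ be even. There are a regular design and $(r+1)$-wise independent errors with distribution $F$ such that, with probability 1,*
$$\limsup_{n\to\infty}\frac{\|R_n\|}{d_n^{1/2}(\log n)^{3/(2r)}}=\infty .$$

Theorems 1(a) and 2 give the threshold $2p+2$. They also give the exact order $d_n^{1/(p+1)}$ for $k=2,3$ and $p\ge2$, and the failure of (3) for $k<2p$.

Two questions remain open. For $k=2p$ and $k=2p+1$ we locate the worst power of the logarithm, in probability, only between $1/(2p)$ and $1$, so we do not decide whether (3) itself holds there. For $4\le k<2p$ our upper and lower exponents are both less than $1/2$, but they differ.

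## 3. Proof of Theorem 1

Multiplying the errors by $f(0)$ does not change $R_n$. So in all proofs we take $f(0)=1$ and $\beta=0$. Then $F$ is Lipschitz near zero and $F(y)=\frac12+y+O(|y|^{3/2})$. In this section the constants $C,c$ depend only on $p$ and $F$, and in particular not on $r$. We write $\|\cdot\|_r$ for the $L^r$ norm.

Since $r$ is even and $r\le k$, the $r$th moment of a sum of functions of single errors is the same as under independence. Bernstein's inequality (see Boucheron et al. 2013, Chap. 2) and Khintchine's inequality therefore give, for $|g_i|\le d$ and real $c_i$,
$$\Big\|\sum\{g_i(e_i)-Eg_i(e_i)\}\Big\|_r\le C\Big\{\Big(r\sum Eg_i^2(e_i)\Big)^{1/2}+rd\Big\}, \tag{5}$$
$$\Big\|\sum c_i\operatorname{sign}e_i\Big\|_r\le\Big(r\sum c_i^2\Big)^{1/2}. \tag{6}$$
The first lemma follows the bisection method of Móricz (1976).

**Lemma 1.** *Let $r\ge4$. If $|g_i|\le d$, $\sum_{i\le N}E|g_i(e_i)|\le w$ and $w\ge rd$, then*
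$$\Big\|\max_{n\le N}\Big|\sum_{i\le n}\{g_i(e_i)-Eg_i(e_i)\}\Big|\Big\|_r\le C(rdw)^{1/2}.$$
*Also, (6) holds for the maximum of the partial sums, with an extra factor $C$.*

*Proof.* By (5), each single partial sum has norm at most $C(rdw)^{1/2}$. If $w\le2rd$, bound the maximum by $\sum(|g_i|-E|g_i|)+2w$ and apply (5) to the $|g_i|$.

If $w>2rd$, choose $h$ so that the indices below $h$, and those above $h$, each contribute at most $w/2$ to $\sum E|g_i|$. The maximum is at most the absolute value of the $h$th partial sum plus the larger of the maxima for these two ranges. By induction on the number of terms, the asserted bound holds with constant $C_1$ provided $C+2^{1/r-1/2}C_1\le C_1$. As $r\ge4$, a large $C_1$ will do. The same induction with weights $c_i^2$ proves the second statement. ∎

Let $x_1,\dots,x_N\in\mathbb R^p$ satisfy $\|x_i\|\le d$ and $\sum x_ix_i'\le\mathrm{Id}$, so that $\sum\|x_i\|^2\le p$. Put
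$$V_n=\sum_{i\le n}x_ix_i',\qquad W_n=\sum_{i\le n}x_i\operatorname{sign}e_i.$$
A *score* at $\theta$ is any vector $\xi=\sum_{i\le n}x_i\psi_i$ in which $\psi_i=\operatorname{sign}(e_i-x_i'\theta)$ if $e_i\ne x_i'\theta$, and $|\psi_i|\le1$ otherwise. The scores are the negatives of the subgradients of $\sum_{i\le n}|e_i-x_i'\theta|$. Let $D_n(t)$ be the supremum of $\|\xi-W_n+2V_n\theta\|$ over $\|\theta\|\le t$ and all scores $\xi$ at $\theta$.

**Lemma 2.** *If $r\ge4$, $t\ge r^{1/2}$ and $dt\le c$, then*
$$P\Big(\max_{n\le N}D_n(t)>Ct\,\omega_r(dt)\Big)\le(r^{1/2}/t)^r .$$
*For $r=2$ the same holds for $D_N(t)$ alone.*

*Proof.* Let $J$ be the largest integer with $2^{-J}\ge(dt)^{\min\{1/2,\;r/(r+2p)\}}$. Then $t2^{-J}\ge dt^2\ge rd$.

For $0\le j\le J$ divide $[-t,t]^p$ into $2^{jp}$ equal cubes. Let $\theta_0=0,\theta_1,\dots,\theta_J$ be the centres of nested cubes containing $\theta$. Put
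$$G_n(\theta)=\sum_{i\le n}x_i\{\mathbb 1(e_i\le x_i'\theta)-F(x_i'\theta)\},$$
so that $W_n=-2G_n(0)$ almost surely. Lemma 1 applies to each coordinate of $G_n(\theta_j)-G_n(\theta_{j-1})$ with $w=Ct2^{-j}$. Hence the maximum of this increment over $n$ and over the $2^{jp}$ cubes has $L^r$ norm at most
$$C\,2^{jp/r}(rdt2^{-j})^{1/2}. \tag{7}$$
For $r=2$ and $n=N$, use (5) in place of Lemma 1.

Every score $\xi$ at $\theta$ satisfies
$$\Big\|\xi-\sum_{i\le n}x_i\{1-2\cdot\mathbb 1(e_i\le x_i'\theta_J)\}\Big\|\le2\sum_{i\le N}\|x_i\|\,\mathbb 1\big(|e_i-x_i'\theta_J|\le p^{1/2}t2^{-J}\|x_i\|\big).$$
The right side has mean at most $Ct2^{-J}$. By (5), the maximum over $\theta_J$ of its centred version obeys (7) with $j=J$. Finally,
$$\Big\|\sum_{i\le n}x_i\{2F(x_i'\theta_J)-1\}-2V_n\theta\Big\|\le Ct2^{-J}+Cd^{1/2}t^{3/2}.$$
Adding these bounds gives $\max_nD_n(t)\le X+Ct2^{-J}+Ct(dt)^{1/2}$, where
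$$\|X\|_r\le C(rdt)^{1/2}\sum_{j\le J}2^{j(p/r-1/2)}\le Cr^{1/2}\omega_r(dt).$$
For $r>2p$ the constant is uniform in $r$, because then $r\ge2p+2$. Also $2^{-J}+(dt)^{1/2}\le C\omega_r(dt)$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $t\ge r^{1/2}$ and $d_Nt\le c$. Outside an event of probability $(Cr^{1/2}/t)^r$,*
$$\|R_n\|\le Ct\,\omega_r(d_Nt)$$
*for all $n\le N$ with $S_N\le2S_n$. For $r=2$ this is asserted only for $n=N$.*

*Proof.* Take $x_i=S_N^{-1/2}z_i$, so that $V_n\ge\frac12\mathrm{Id}$ for the $n$ in question. By Lemmas 1 and 2, or by (6) and Lemma 2 if $r=2$, outside such an event we have $\|W_n\|\le t/2$ and $D_n(t)\le Ct\omega_r(d_Nt)<t/2$. Every score $\xi$ at a point with $\|\theta\|=t$ then satisfies
$$\theta'\xi\le t\|W_n\|-2\theta'V_n\theta+tD_n(t)<0.$$
By convexity, $\hat\theta=S_N^{1/2}\hat\beta_n$ lies in the ball of radius $t$. Zero is a score at $\hat\theta$, so $\|2V_n\hat\theta-W_n\|\le D_n(t)$. The vector on the left is $S_N^{-1/2}S_n^{1/2}R_n$, whose norm is at least $2^{-1/2}\|R_n\|$. ∎

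*Proof of Theorem 1.* Part (a) is Lemma 3 with $N=n$ and $t$ a large constant.

Write $\Delta_n=\det S_n$. For $n\le N$ the eigenvalues of $S_n^{-1}S_N$ are at least 1 and have product $\Delta_N/\Delta_n$. Thus
$$S_n\le S_N\le(\Delta_N/\Delta_n)S_n.$$
It follows that both $\Delta_n$ and $d_n^2\Delta_n$ are nondecreasing, and that $d_n\to0$ forces $\Delta_n\to\infty$.

Consider the finite blocks $\{n:2^j\le d_n^2\Delta_n^2<2^{j+1}\}$. Within a block each of the two monotone factors changes by a factor of at most 2. If $N$ is the last member of the block and $n$ is any member, then $S_N\le2S_n$ and $d_N\asymp d_n$. Also $L_n\asymp j$, since $d_n^2\Delta_n^2$ lies between a positive multiple of $\Delta_n$ and $\Delta_n^2$.

For (b), apply Lemma 3 to the $j$th block with $t=L_N^\alpha$. The exceptional probabilities are $O(j^{-\alpha r})$. For (c), take $r=2p+2\lceil\log j\rceil$ and $t=eCr^{1/2}$. They are then at most $j^{-2}$. In both cases the Borel–Cantelli lemma gives the result. ∎

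## 4. Proofs of Theorems 2 and 3

In this section $k=r+1$, and constants may also depend on $r$. For Theorem 2 we first make the empirical process of one group of errors large at a random point. We then use further errors to move the estimate to that point.

For $\sigma\in\{-1,1\}^N$ write $\sigma_I=\prod_{i\in I}\sigma_i$. Call a law *$k$-uniform* if $E\sigma_I=0$ for $1\le|I|\le k$, that is, if the signs are fair and $k$-wise independent. Sums over $I$ below run over $1\le|I|\le k$. The next lemma is due to O'Donnell and Zhao (2018).

**Lemma 4.** *If $\sum\nu_I^2\le e^{-2k}$, some law on $\{-1,1\}^N$ has $E\sigma_I=\nu_I$ for $1\le|I|\le k$. Consequently, if a law $Q$ has $\sum(E_Q\sigma_I)^2\le w^2$, there is a $k$-uniform mixture in which $Q$ is used with probability $(1+e^kw)^{-1}$.*

*Proof.* Under the uniform law, polynomials $g=g_\emptyset+\sum g_I\sigma_I$ of degree at most $k$ satisfy $\|g\|_2\le e^k\|g\|_1$ (O'Donnell 2014, Theorem 9.22). Hence $g\mapsto\sum\nu_Ig_I$ has norm at most 1 with respect to $L^1$. By the Hahn–Banach theorem it is represented by a function $\phi$ with $|\phi|\le1$ and mean zero. Take the density $1+\phi$. For the second statement, mix $Q$ with a law having moments $-E_Q\sigma_I/(e^kw)$. ∎

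**Lemma 5.** *There is $c_0>0$ with the following property. For each $a\ge1$ there is a variable $Z$ whose first $k$ moments are standard normal, which with probability $c_0a^{-r}$ is a "spike" $\pm a$ with a fair sign, and which is otherwise bounded by a constant depending only on $r$.*

*Proof.* Gauss–Hermite quadrature with $k+1$ nodes has positive weights and reproduces the normal moments of orders $0,\dots,k$. The spike contributes at most $c_0$ to each even moment in this range, and nothing to the odd ones. The Vandermonde matrix of the nodes is invertible. So these contributions can be offset by changing the weights by $O(c_0)$, and the weights stay positive if $c_0$ is small. ∎

Let $\mathcal X=[0,1]^{p-1}\times(0,2p+1]$ and $z(v)=(1,v_1,\dots,v_{p-1})'$. Fix a nonzero function $\Gamma$ whose Fourier transform is smooth, even, nonnegative and supported in $1<|w|<2$. Then $\Gamma$ is a real Schwartz function with $\Gamma(0)>0$. Let $h$ be its derivative. For $\lambda=(\ell,b)$, with $\ell\in\{1,\frac12,\frac14,\dots\}$ and $b\in\ell\mathbb Z^p\cap[1,2)^p$, put
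$$g_\lambda(v,s)=\ell^{-1/2}h\big((s-z(v)'b)/\ell\big).$$
There are $\ell^{-p}$ indices of scale $\ell$.

**Lemma 6.** *After $\Gamma$ is multiplied by a positive constant, there is $\ell_0>0$ such that, for all finite sums and all $\ell\le\ell_0$,*
$$\int_{\mathcal X}\Big(\sum c_\lambda g_\lambda\Big)^2\le\sum c_\lambda^2,\qquad\int_{\mathcal X}g_\lambda\,\mathbb 1(s\le z(v)'b)\ge\tfrac12\Gamma(0)\ell^{1/2}.$$

*Proof.* Extend the first integral to $s\in\mathbb R$ and use Plancherel's formula in $s$. Different scales have disjoint frequency supports. Scale $\ell$ contributes
$$\frac1{2\pi}\iint|\hat h(w)|^2\Big|\sum_bc_{(\ell,b)}\exp\{-\mathrm iw\,z(v)'b/\ell\}\Big|^2dw\,dv .$$
On $1<|w|<2$ the map $(w,v)\mapsto wz(v)$ is one-to-one into $[-\pi,\pi]^p$, with Jacobian $|w|^{p-1}\ge1$. Since $b/\ell\in\mathbb Z^p$, Parseval's identity bounds the contribution by $C\sum_bc_{(\ell,b)}^2$.

The second integral equals $\ell^{1/2}\int\{\Gamma(0)-\Gamma(-z(v)'b/\ell)\}\,dv$, and $z(v)'b\ge1$. ∎

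**Lemma 7.** *Let $m\to\infty$ through powers of 2. Let $\mathcal L=\mathcal L_m$ be a finite set of scales $\ell\le\ell_0$, with least element $\ell_*$, and put*
$$A=\Big(\sum_{\ell\in\mathcal L}\ell^{r/2-p}\Big)^{1/r}.$$
*Suppose that $A\to\infty$, $A\le\ell_*m^{1/2}$, and $m\ell_*^p\ge m^\eta$ for a fixed $\eta>0$. Then there is $c>0$ such that for large $m$ one can find $m^2$ vectors $z_i\in\{1\}\times[0,1]^{p-1}$, $k$-wise independent errors $e_i$ with distribution $F$, and a random $b\in[1,2]^p$, for which*
$$P\Big(\Big|N(b)-m^{-1}\sum z_i'b\Big|\ge cAm^{1/2}\Big)\ge c,\qquad N(b)=\#\{i:0<e_i\le z_i'b/m\}. \tag{8}$$

*Proof.* **Step 1: labels and signs.** Let $q=K/\ell_*$, where $K$ is a large fixed power of 2, and let $M=m/q^p$. Divide $\mathcal X$ into cubical cells $B$ of side $1/q$. Take $z_i=z(v_i)$, where $v_i$ runs equally often through the centres of the $q^{p-1}$ corresponding cubes of $[0,1]^{p-1}$. Put
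$$e_i=F^{-1}\big(\tfrac12\zeta_i+T_i+\tfrac18(1-\sigma_i)\big).$$
The labels $\zeta_i,T_i$ are all independent, with $\zeta_i$ uniform on $\{0,1\}$ and $T_i$ uniform on $(0,\frac14)$. If the signs $\sigma_i$ are $k$-uniform given the labels, the errors are $k$-wise independent with distribution $F$. For large $m$,
$$N(b)=\sum_{i\in H(b)}\frac{1+\sigma_i}2,\qquad H(b)=\{i:\zeta_i=1,\ T_i\le F(z_i'b/m)-\tfrac12\}. \tag{9}$$

Say that $i$ lies in $B$ if $\zeta_i=1$ and $(v_i,mT_i)\in B$. The number of such $i$ is binomial with mean $2M\ge m^{\eta/2}$. So with probability tending to 1, every cell contains between $M$ and $3M$ indices. If this fails, take independent fair signs. Otherwise fix the labels and select the first $M$ indices in each cell. Note that then $|H(b)|\le Cm$ for all $b\in[1,2]^p$.

**Step 2: random biases with vanishing moments.** For each $\lambda$ with scale in $\mathcal L$, let $\bar g_\lambda(B)$ be the average of $g_\lambda$ over $B$, and let $u_\lambda$ be the vector $(q^{-p/2}\bar g_\lambda(B))_B$. Lemma 6 and Jensen's inequality give $\Sigma=\sum u_\lambda u_\lambda'\le\mathrm{Id}$.

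Take independent variables $Z_\lambda$ from Lemma 5 with $a=a_\lambda=A\ell^{-1/2}$, and an independent $Y^0\sim N(0,\mathrm{Id}-\Sigma)$. The vector
$$Y=\sum Z_\lambda u_\lambda+Y^0$$
has the joint moments of a standard normal vector up to total order $k$.

Let $G$ be standard normal and let $\rho>0$ be a small constant. Independently for each cell, choose signs $\tau_i$ on its $M$ selected indices with
$$E\tau_I=E(2\mathrm i\rho M^{-1/2}G)^{|I|},\qquad1\le|I|\le k .$$
These numbers are real, and their squares sum to at most $\sum_{j\ge1}(2\rho)^{2j}$. So such signs exist by Lemma 4. Define
$$\mu_i=\rho M^{-1/2}Y_B+\tau_i/2$$
for selected $i$ in $B$, and $\mu_i=0$ for all other $i$. For a set $I$ of at most $k$ selected indices, the binomial theorem gives
$$E\Big(\prod_{i\in I}\mu_i\,\Big|\,Y\Big)=(\rho M^{-1/2})^{|I|}\prod_BE_G(Y_B+\mathrm iG)^{|I\cap B|}.$$
This is a polynomial in $Y$ of degree at most $k$, so in taking its mean we may treat $Y$ as standard normal. For independent standard normal $G_1,G$, rotational invariance gives $E(G_1+\mathrm iG)^j=0$ for $j\ge1$. Hence
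$$E\prod_{i\in I}\mu_i=0,\qquad1\le|I|\le k. \tag{10}$$

**Step 3: truncation.** The independent centred terms
$$\rho M^{-1/2}Z_\lambda u_\lambda(B)=\rho m^{-1/2}Z_\lambda\bar g_\lambda(B)$$
are bounded by $C\rho A/(\ell_*m^{1/2})\le C\rho$ and have total variance at most $\rho^2/M$. By Bennett's inequality their sum exceeds $\frac14$ in absolute value with probability at most $2\{4e\rho/(CM)\}^{1/(4C\rho)}$. The term $\rho M^{-1/2}Y_B^0$ is normal with variance at most $\rho^2/M$. Thus, for $\rho$ small enough and $m$ large, the event
$$\mathcal T=\{\rho M^{-1/2}|Y_B|\le\tfrac12\text{ for all }B\}$$
has $P(\mathcal T^c)\le m^{-2k-1}$. By Bernstein's inequality the $\mu_i$ also have bounded moments of order $2k$.

Given all the preceding variables, draw the $\sigma_i$ independently, with means $\mu_i$ on $\mathcal T$ and means zero off $\mathcal T$. Let $Q$ be their law given the labels only. By (10) and the Cauchy–Schwarz inequality, $|E_Q\sigma_I|\le CP(\mathcal T^c)^{1/2}$. Hence $\sum(E_Q\sigma_I)^2\le C/m$. By Lemma 4 we may take $k$-uniform signs for which $Q$ is used with probability at least $\frac12$.

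**Step 4: the large value.** Suppose $Q$ is used. The spike probabilities add up to
$$c_0A^{-r}\sum_{\ell\in\mathcal L}\ell^{r/2-p}=c_0.$$
So a spike occurs with probability at least $1-e^{-c_0}$. Let $\lambda=(\ell,b)$ be the first spike in a fixed ordering. This defines $b$, which is arbitrary in all other cases.

Let $\vartheta$ be the function on $\mathcal X$ that equals, on each cell, the fraction of its selected indices belonging to $H(b)$. The spike contributes $\pm\Lambda$ to $\sum_{i\in H(b)}\mu_i$, where
$$\Lambda=\rho a_\lambda m^{1/2}\int_{\mathcal X}g_\lambda\vartheta .$$
We have $m\{F(z_i'b/m)-\frac12\}=z_i'b+O(m^{-1/2})$. Also $m^{-1/2}=o(1/q)$, because $\ell_*m^{1/2}\ge A\to\infty$. Hence $\vartheta=\mathbb 1(s\le z(v)'b)$ outside the strip $|s-z(v)'b|\le(2p+2)/q$. The strip changes the integral by at most $C\ell^{-1/2}/q\le C\ell^{1/2}/K$. For large $K$, Lemma 6 gives
$$\Lambda\ge\tfrac14\Gamma(0)\rho Am^{1/2}.$$

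By (9),
$$N(b)-m^{-1}\sum z_i'b=X\pm\tfrac12\Lambda+\tfrac12\sum_{i\in H(b)}(\sigma_i-\mu_i),$$
where the sign is fair and independent of $(X,\Lambda)$. With conditional probability at least $\frac12$ we have $|X\pm\frac12\Lambda|\ge\frac12\Lambda$. On $\mathcal T$ the last sum is conditionally centred with variance at most $Cm$. Since $A\to\infty$, Chebyshev's inequality yields (8). ∎

*Proof of Theorem 2.* We choose the scales as follows.

- If $r=2p$, take all scales in $[m^{-1/(4p)},\ell_0]$. Then $A\asymp(\log m)^{1/(2p)}$.
- If $2=r<2p$, take the least scale $\ell\ge m^{-1/(p+1)}$. Then $Am^{-1/2}\asymp m^{-1/(p+1)}$.
- If $4\le r<2p$, take the least scale $\ell\ge m^{-(1-\eta)/p}$. Then $Am^{-1/2}\ge m^{-\kappa}$ for small $\eta$ and large $m$.

For a single scale, the condition $A\le\ell m^{1/2}$ reads $\ell\ge m^{-r/(r+2p)}$. It holds in the second case by construction, and in the third because $1/p\le r/(r+2p)$. The other hypotheses of Lemma 7 are immediate.

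The design consists of consecutive blocks with parameters $m=m_1,m_2,\dots$. These increase so fast that at most $m^{1/4}$ observations precede the block with parameter $m$. A block lists the $m^2$ vectors of Lemma 7, which we call group 0, each followed by the $p$ unit vectors. The $m^2$ copies of the $l$th unit vector form group $l$. Since $S_n\ge\lfloor n/(p+1)\rfloor\mathrm{Id}$, the design is regular. Different blocks receive independent errors. Fix a block, and let $n\asymp m^2$ be its last index.

Give group 0 the errors of Lemma 7. With $\psi(y)=1-2\cdot\mathbb 1(y\le0)$, and sums over group 0, put
$$W=\sum z_i\psi(e_i),\qquad\Xi=\sum z_i\psi(e_i-z_i'b/m).$$
Pairwise independence gives $E\|W\|^2\le pm^2$. Also $\|\Xi-W\|\le2p^{1/2}\#\{i:0<e_i\le2p/m\}$, which has mean $O(m)$. So for a large constant $K_1$, the event in (8) and the event $\|\Xi\|\le K_1m$ occur together with probability at least $c$. In that case let $s_l$ be an even integer within distance 1 of $2mb_l-\Xi_l$. Otherwise let $s_l=0$.

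Let $Q_l$ be the uniform law on the sign vectors of length $m^2$ with sum $s_l$. For $|I|=j$, the number $\binom{m^2}{j}E_{Q_l}\sigma_I$ is the coefficient of $w^j$ in
$$(1-w^2)^{(m^2-|s_l|)/2}(1\pm w)^{|s_l|}.$$
This polynomial is bounded on the circle $|w|=1/m$, so the coefficient is $O(m^j)$. Thus $\sum(E_{Q_l}\sigma_I)^2\le C$.

Given group 0 and $b$, choose $k$-uniform signs for groups $1,\dots,p$ independently, using $Q_l$ with probability at least $c$, as Lemma 4 permits. In these groups set
$$e_i=F^{-1}(\tfrac12+\sigma_iT_i), \tag{11}$$
with independent $T_i$ uniform on $(0,\frac12)$. Given group 0, these errors are $k$-wise independent with distribution $F$. Hence the whole sequence is $k$-wise independent with distribution $F$.

Suppose that the two events for group 0 occur and that all the $Q_l$ are used. For $y\in[\frac12,3]$, the sum of $\psi(e_i-y/m)$ over group $l$ is $s_l$ minus twice a binomial variable with mean $my+O(m^{1/2})$ and variance $O(m)$. Put $\delta=K_2m^{-1/2}$. The convex function
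$$\varphi_l(u)=m\sum_{\text{group }l}\big\{|e_i-(b_l+u)/m|-|e_i-b_l/m|\big\}-\Xi_lu$$
has right derivative $-\Xi_l-\sum\psi(e_i-(b_l+u)/m)$. By Chebyshev's inequality, if $K_2$ is large, then with conditional probability at least $\frac12$ these derivatives lie in $[m\delta,3m\delta]$ at $u=\delta$ and in $[-3m\delta,-m\delta]$ at $u=-\delta$, for all $l$. It follows that
$$\varphi_l(u)\ge m\delta|u|-4m\delta^2\quad\text{for all }u.$$

Let $\Phi(u)=m\sum_{i\le n}|e_i-z_i'(b+u)/m|$ for $u\in\mathbb R^p$. Use the subgradient inequality for group 0, and the triangle inequality for the earlier blocks. This gives
$$\Phi(u)-\Phi(0)\ge\sum_l\varphi_l(u_l)-m^{1/4}\sum_l|u_l|\ge(m\delta-m^{1/4})\sum_l|u_l|-4pm\delta^2 .$$
Therefore every LAD estimate satisfies $m\hat\beta_n=b+O(m^{-1/2})$.

Now $\Xi_1=W_1-2N(b)$, so $W_1+s_1=2mb_1+2N(b)+O(1)$. The first coordinate of $2S_n\hat\beta_n-\sum_{i\le n}z_i\operatorname{sign}e_i$ is thus
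$$2\Big\{m^{-1}\sum_{\text{group }0}z_i'b-N(b)\Big\}+O(m^{1/2}).$$
Since $A\to\infty$, we conclude that $\|R_n\|\ge cAm^{-1/2}\ge c'\varepsilon_n$. This holds on an event of probability bounded away from zero which is determined by the current block alone. These events are independent for different blocks, so infinitely many of them occur with probability 1. ∎

*Proof of Theorem 3.* If the design cycles through the unit vectors, the LAD estimate consists of $p$ separate medians. So it suffices to treat $p=1$ and $z_i=1$.

Use the representation (11), with independent blocks $4^{j-1}<i\le4^j$. For the $j$th block, with $j$ large, put $m=2^j$, $n=m^2$ and $t=(j\log j)^{1/r}$. Let $H$ be the set of indices in the block with $T_i\le F(t/m)-\frac12$. Its expected size is $(\frac32+o(1))tm$.

If $|H|>2tm$, use independent fair signs. Otherwise let $\mu_i=K(t/m)^{1/2}$ on $H$ and $\mu_i=8t/m$ on the rest of the block, where $K$ is a constant chosen below. Then $\sum\mu_i^2\le Ct^2$. Let $Q$ be the equal mixture of the product laws with means $(\mu_i)$ and $(-\mu_i)$. Its odd moments vanish, so $\sum(E_Q\sigma_I)^2\le Ct^{2r}$. By Lemma 4 there is a $k$-uniform law in which the product law with means $(\mu_i)$ is used with probability $\pi_j\asymp t^{-r}$.

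Let this choice be made by an independent indicator $\chi_j$. When $\chi_j=1$, generate the signs from independent fair signs $\sigma_i^0$ by switching each $-1$ to $+1$ independently with probability $\mu_i$. Let $n_1$ and $n_2$ count the switches in $H$ and outside $H$. Let $e_i^0$ denote the errors with $\sigma^0$ in the current block and the earlier blocks unchanged. They are $k$-wise independent. Put $W^0=\sum_{i\le n}\operatorname{sign}e_i^0$.

By (6), Lemma 2 and Chebyshev's inequality, the following hold outside an event $E_j$ that is independent of $\chi_j$ and has probability $O(t^{-r})$:
$$tm\le|H|\le2tm,\qquad\tfrac14Kt^{3/2}m^{1/2}\le n_1\le2Kt^{3/2}m^{1/2},\qquad2tm\le n_2\le4tm,$$
$$|W^0|\le tm,\qquad|\xi^0-W^0+2ny|\le C_1t^{3/2}m^{1/2}.$$
The last bound is for all $|y|\le10t/m$ and all unnormalized scores $\xi^0=\sum_{i\le n}\psi_i$ of the $e_i^0$ at $y$. The constant $C_1$ does not depend on $K$.

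Suppose $\chi_j=1$ and $E_j$ does not occur. At $y>0$, each switch raises the score by an amount in $[0,2]$. The amount is 2 if the new error exceeds $y$, and 0 if it is less than $y$. So the scores of the actual errors are at least $tm-o(tm)$ at $y=t/m$, and at most $-11tm+o(tm)$ at $y=10t/m$. Every median $\hat\beta_n$ lies strictly between these two points.

At $\hat\beta_n$ zero is a score, and the switches in $H$ contribute nothing. Hence $0\le\xi^0+2n_2$ for some score $\xi^0$ at that point. With $K=4C_1$ we get
$$mR_n=2n\hat\beta_n-W^0-2n_1-2n_2\le(2n\hat\beta_n-W^0+\xi^0)-2n_1\le-C_1t^{3/2}m^{1/2}.$$

Finally, $\sum\pi_j=\infty$ and the $\chi_j$ are independent, while $\sum\pi_jP(E_j)<\infty$. So with probability 1, the inequality
$$|R_n|\ge C_1n^{-1/4}(j\log j)^{3/(2r)},\qquad n=4^j,$$
holds for infinitely many $j$. ∎

## 5. Mixing Residuals

Section 3 uses the joint law of the errors only through (5) and (6), so it applies to other dependent sequences as well. Let $\varphi_n$ be the uniform mixing coefficients, as in Babu (1989, Sect. 4). Let $\rho_n^*$ be the largest correlation between square integrable functions of two sets of errors whose index sets are at distance at least $n$.

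**Theorem 4.** *Let the errors have a common distribution satisfying (4). Suppose that $\sum\varphi_n^{1/2}<\infty$, or that $\rho_n^*<1$ for some $n$. If $\alpha>0$ and $d_nL_n^\alpha\to0$, then $R_n=O(d_n^{1/2}L_n^{3\alpha/2})$ with probability 1.*

*Proof.* Under either condition, for each $r\ge2$, bounded centred functions $X_i$ of $e_i$ satisfy Rosenthal's inequality
$$E\Big|\sum X_i\Big|^r\le C\Big\{\sum E|X_i|^r+\Big(\sum EX_i^2\Big)^{r/2}\Big\},$$
with $C$ depending only on $r$ and the mixing coefficients (Wang et al. 2010; Utev and Peligrad 2003). This gives (5) and (6), with constants that now depend on $r$ and the mixing coefficients. Fix an even $r>\max(2p,1/\alpha)$ and repeat the proof of Theorem 1(b). ∎

For designs of polynomial growth this improves Theorems 2 and 3 of Babu (1989). It gives any positive power of $\log n$ in the remainder, and it needs neither stationarity, nor polynomial decay of $d_n$, nor a condition excluding ties.
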